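\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite,microtype}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Sampling Behaviour of Stochastic Linear Periodic Event-Triggered Control as the Checking Period Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic event-triggered control (PETC) is meant to approximate continuous event-triggered control (CETC) when the checking period $h$ is small. We ask whether their long-run sampling behaviours agree as $h\to0$, for linear systems with non-degenerate Brownian noise, stabilizing feedback and Lebesgue sampling. They do when one sensor transmits the whole state and either the dimension is at least two or the timeout is finite. They do not when every sensor watches a scalar output and timeouts are absent or much longer than $\log(1/h)$. In that case CETC conserves the held measurements modulo the threshold. We prove that, under PETC, this quantity converges on the time scale $1/h$ to a diffusion on a torus, whose invariant law determines the limiting sampling behaviour. For the scalar integrator we obtain the limit in closed form. Its average interevent time is bounded and non-monotone in the threshold, and it can be smaller than that of CETC by an arbitrarily large factor.
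\end{abstract}

\section{Introduction}
In Lebesgue sampling \cite{astrom}, also called send-on-delta, a sensor transmits when its measurement has moved by $\eps$ since the last transmission. A digital sensor tests this condition only every $h$ time units, which turns continuous event-triggered control (CETC) into periodic event-triggered control (PETC) \cite{heemels}. In both cases the network load is determined by the \emph{sampling behaviour}, that is, the sequence of transmitted measurements and interevent times.

For stochastic systems, one line of work computes sampling rates exactly, by relying on controllers that reset the state \cite{astrom,meister} or are deadbeat \cite{demirel}. Ordinary sample-and-hold feedback does not have this renewal structure. For such feedback, Delimpaltadakis, Laurenti and Mazo \cite{source,followup} describe the sampling behaviour of PETC as a Markov chain, and bound expected rewards over it via interval Markov chains. Their analysis is for a fixed checking period. Here, we ask what happens to the long-run behaviour of this chain as $h\to0$.

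One expects to recover CETC, and over any fixed horizon one does. However, a continuously monitored scalar sensor without a timeout changes its held value by exactly $\pm\eps$. The held value modulo $\eps$, which we call the \emph{phase}, is thus conserved. Under PETC every transmission overshoots the threshold by an amount of order $\sqrt h$, and the phase slowly moves. The long-run behaviour depends on where it goes.

Single overshoots are well understood. Their mean produces the $\sqrt h$ boundary corrections of \cite{siegmund,bgk}, which \cite{gobet} extends to multidimensional diffusions. For Gaussian random walks, the next term is a quarter of the drift \cite{siegmund,changperes}; see \cite{mannella} for a recent study of this quarter in first-passage problems. The accumulation of overshoots appears as a source of error in open-loop estimation in \cite{fellouris}. Limit cycles of noise-free loops with fixed sampling levels are studied in \cite{cervin,beschi}. To our knowledge, the motion of the levels inside a feedback loop has not been analyzed. It cannot be read off the $\sqrt h$ correction, which cancels between upward and downward transmissions.

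This work contributes the following, for non-degenerate noise and stabilizing feedback.
\begin{itemize}
\item[a)] For a plant of any order with any number of scalar sensors, and timeouts that are absent or much longer than $\log(1/h)$, the phase converges on the time scale $1/h$ to a diffusion. We identify its generator and the limit of the long-run averages (Theorem \ref{thm:main}). This is our main result.
\item[b)] For the triggering rule of \cite{source}, the limits $h\to0$ and $t\to\infty$ commute if the dimension is at least two or the limiting timeout is finite (Theorem \ref{thm:regular}). They do not commute for scalar plants without timeouts (Corollary \ref{cor:scalar}).
\item[c)] For the integrator, the limit in a) is explicit. With gain $\kappa$ and noise intensity $\sigma$, PETC in this limit transmits about $\kappa\eps^2/(4\sigma^2)$ times as often as CETC started at the origin, when this number is large (Theorem \ref{thm:integrator}). Timeouts that diverge more slowly than $\log(1/h)$ select a different limit (Proposition \ref{prop:timeout}).
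\end{itemize}
The proof of a) follows the perturbed test function method \cite{kushner,ek}. Its main step is a corrector that turns the overshoot expansion of \cite{siegmund} into a one-step identity, valid for state-dependent drift and asynchronous sensors.

\section{Preliminaries}
\subsection{Notation}
We write $a\lesssim b$ or $a=O(b)$ if $|a|\le cb$, for a constant $c$ that does not depend on the checking period, the timeout, time or the initial state. It may depend on the system, on a test function, on the order of a moment and, unless stated otherwise, on a horizon $L$. The circle $\real/\eps\ints$ is denoted by $\tor$, weak convergence by $\Rightarrow$, and the Gaussian law with mean $m$ and variance $v$ by $\normal(m,v)$. We put $\ell=h\lceil1/h\rceil$ for $h>0$, and $\ell=1$ for $h=0$.

\subsection{Stochastic Linear PETC and CETC Systems}
Consider the system
\begin{equation}\label{eq:sys}
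d\zeta(t)=A\zeta(t)\,dt+BK\hat y(t)\,dt+B_w\,dW(t),\qquad y=C\zeta,\qquad e=y-\hat y,
\end{equation}
where $\zeta\in\real^n$, $y\in\real^p$, $W$ is a Wiener process, and $\hat y$ holds the most recently transmitted measurements. Fix a threshold $\eps>0$, a checking period $h>0$ and a \emph{timeout} $T=k_{\max}h$, which may be infinite. We take $T\ge1$, a normalization of the time unit. Transmissions occur at multiples of $h$, according to one of two rules.
\begin{itemize}
\item \emph{Joint rule.} Here $C=I_n$. A single sensor transmits $\zeta$ when $|e|_\infty>\eps$, or when time $T$ has passed since its last transmission. This is the system of \cite{source}.
\item \emph{Separate rule.} There are $p$ sensors. Sensor $j$ transmits $y_j$ when $|e_j|>\eps$, or when time $T$ has passed since its last transmission.
\end{itemize}
The rules coincide for $n=1$ and $C=1$. The value $h=0$ stands for CETC, in which a sensor transmits as soon as its error reaches $\eps$ or its timeout expires.

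\begin{assumption}\label{ass}
Throughout, $F:=A+BKC$ is Hurwitz, $B_wB_w^\top$ is positive definite, and $C$ has full row rank.
\end{assumption}
For $n=1$, the condition on $B_w$ is the controllability condition of \cite{source}. For $n\ge2$ it is stronger.

The state is $\xi=(\zeta,e)$, together with the sensors' clocks if $T<\infty$. After the transmissions at a checking time, $\xi$ lies in $\St=\real^n\times[-\eps,\eps]^p$. Unless another initial state is indicated, all sensors transmit at time $0$ and $\zeta(0)=x_0$. In CETC, a sensor that starts with an error of size $\eps$ transmits at once. Put $V=1+|\zeta|$.

\begin{proposition}\label{prop:bounds}
There are $h_0,c>0$ such that the following hold for both rules, all $h\in[0,h_0]$, all $T$, all initial states and all $q\ge1$.
\begin{itemize}
\item[a)] $\E V(t)^q\lesssim1+e^{-ct}V(0)^q$.
\item[b)] The $\frac13$-H\"older constant $H$ of $\zeta$ on $[0,L]$ satisfies $\E H^q\lesssim V(0)^q$. The number of transmissions in $[0,L]$ is $O(1+H^3)$.
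\item[c)] A given sensor is silent during $(0,t]$ with probability $O(e^{-ct})$.
\item[d)] If $h>0$, the state at checking times is a positive Harris recurrent Markov chain. Under its invariant law, $\E V^q\lesssim1$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Under the joint rule, let $\tau(x)$ be the interevent time that follows a transmission of $x$, and let $x^+$ be the next transmitted state.

\begin{proposition}\label{prop:finite}
Let $h_m\to0$ with $h_m\ge0$, and drive all systems by the same $W$.
\begin{itemize}
\item[a)] Under the joint rule, if $T_m\to T$ and $x_m\to x$, then $(x_m^+,\tau(x_m))$ converges a.s.\ to the pair $(x^+,\tau(x))$ of CETC with timeout $T$.
\item[b)] Under the separate rule without timeouts, let $\xi_m\to\xi$ in $\St$. Then a.s.\ the trajectories $\zeta$ converge locally uniformly to that of CETC started at $\xi$, and the $i$-th transmission time of each sensor converges, for every $i$. In the limit, a.s.\ no two sensors transmit at the same positive time, and none transmits at a given time $t>0$.
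\end{itemize}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\section{Problem Formulation}
Call a continuous function $\chi(\zeta,e)$ of polynomial growth an \emph{observable}. For a time interval $I$, let $N_j(\chi;I)$ be the sum of $\chi(\zeta(t),e(t-))$ over the transmission times $t\in I$ of sensor $j$. For $0<h\le h_0$, Proposition \ref{prop:bounds} and the ergodic theorem show that
\[
\Lambda_j^{h,T}(\chi):=\lim_{t\to\infty}\tfrac1tN_j(\chi;(0,t])
\]
exists a.s., is deterministic, and does not depend on the initial state. The sampling rate $\Lambda_j^{h,T}(1)$ is bounded above and away from zero, uniformly in $h$ and $T$.

Under the joint rule we drop the index $j$. The sampling behaviour is then the Markov chain $(x_i,s_i)$ of transmitted states and interevent times. The empirical law of the $x_i$ converges to a law $\pi^{h,T}$, given by $\int\chi\,d\pi^{h,T}=\Lambda^{h,T}(\chi)/\Lambda^{h,T}(1)$ for $\chi=\chi(\zeta)$. It is invariant for the transition $x\mapsto x^+$. For a continuous reward $R$ with $|R(x,s)|\lesssim1+s$,
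\begin{equation}\label{eq:reward}
\lim_{k\to\infty}\frac1k\sum_{i=1}^kR(x_i,s_i)=\int\E R(x^+,\tau(x))\,\pi^{h,T}(dx)\quad\text{a.s.}
\end{equation}
For example, $R(x,s)=s$ gives the average interevent time.

\begin{problem}
Under Assumption \ref{ass}, find the limits of $\Lambda_j^{h,T}$ and $\pi^{h,T}$ as $h\to0$, where the timeout $T=T_h$ may vary with $h$. Decide whether they describe the long-run sampling behaviour of CETC.
\end{problem}

\begin{remark}
By iterating Proposition \ref{prop:finite}a, the discounted and finite-horizon metrics of \cite{source,followup} converge to their CETC values, for bounded continuous rewards and a fixed discount or horizon. The issue is the exchange of $h\to0$ with $t\to\infty$.
\end{remark}

\section{The Limiting Sampling Behaviour}
\subsection{When PETC Recovers CETC}
\begin{theorem}\label{thm:regular}
Consider the joint rule, with $h\to0$ and $T_h\to T\in[1,\infty]$. The laws $\pi^{h,T_h}$ are tight, and each limit point is invariant for the transition $x\mapsto x^+$ of CETC with timeout $T$. Along a convergent subsequence, \eqref{eq:reward} converges to the corresponding CETC integral. If $n\ge2$ or $T<\infty$, then CETC has only one invariant law, so $\pi^{h,T_h}$ converges to it.
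\end{theorem}
\begin{proof}
Proposition \ref{prop:bounds} gives $\int V\,d\pi^{h,T}\lesssim1$, hence tightness. By Proposition \ref{prop:finite}a and the uniform integrability from Proposition \ref{prop:bounds}c, the uniformly bounded functions $x\mapsto\E R(x^+,\tau(x))$ converge locally uniformly to their continuous CETC counterpart. Thus we can pass to the limit in \eqref{eq:reward} and in the invariance equation.

For uniqueness, it suffices to show that the CETC chain is irreducible with respect to Lebesgue measure \cite{meyn}. By Girsanov's theorem, the law of $x^+-x$ has the same null sets as the law of $B_wW$ stopped at time $T$ or on leaving the cube $Q=(-\eps,\eps)^n$, whichever comes first. If $T<\infty$, it charges every subset of $Q$ of positive volume. If $T=\infty$, it charges every subset of $\partial Q$ of positive surface measure. For $n\ge2$, convolve the uniform laws on the four faces orthogonal to the first two axes. The result has a positive density on $Q$, since its coordinates are independent sums of at least two uniform variables on $(-\eps,\eps)$. In both cases, the displacement after $4k$ steps charges every subset of $kQ$ of positive volume.
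\end{proof}

\subsection{Diffusion of the Phase}
Consider now the separate rule. Define the \emph{phase}
\[
\theta=\theta(\xi):=\hat y\bmod\eps\in\tor^p,\qquad\hat y=C\zeta-e.
\]
CETC without timeouts conserves it. The next result shows that it is the only feature of the initial state that affects the long-run averages.

\begin{proposition}\label{prop:frozen}
Consider the separate rule with $T=\infty$, and let $\chi$ be an observable. For CETC started at $\xi$, the limit
\[
\Lambda_{j,\theta}(\chi):=\lim_{t\to\infty}\tfrac1t\E_\xi N_j(\chi;(0,t])
\]
exists and is a continuous function of $\theta=\theta(\xi)$ alone, with $\Lambda_{j,\theta}(1)>0$. For PETC, there is $q$ such that, with $L$ ranging over the integers,
\begin{equation}\label{eq:avg}
\lim_{L\to\infty}\limsup_{h\to0}\,\sup_{\xi\in\St}V(\xi)^{-q}\Big|\frac{\E_\xi N_j(\chi;(0,L\ell])}{L\ell}-\Lambda_{j,\theta(\xi)}(\chi)\Big|=0.
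\end{equation}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Let $\mu(\xi)=C(F\zeta-BKe)$ be the drift of $y$, and let $\sigma_j^2=(CB_wB_w^\top C^\top)_{jj}$. Put
\[
\lambda_j(\theta)=\Lambda_{j,\theta}(1),\qquad b_j(\theta)=\Lambda_{j,\theta}(\mu_j).
\]
Thus $\lambda_j$ is the CETC sampling rate of sensor $j$, and $b_j/\lambda_j$ is the mean drift of $y_j$ just before that sensor transmits. On $\tor^p$, define
\begin{equation}\label{eq:gen}
\gen f=\frac14\sum_{j=1}^p\Big(b_j\,\partial_jf+\frac{\sigma_j^2}{2}\lambda_j\,\partial_j^2f\Big).
\end{equation}
This operator is uniformly elliptic with continuous coefficients. Hence its martingale problem is well posed, and its transition laws are strong Feller and have full support \cite{sv}. It therefore has a unique invariant law $\rho$, which has full support. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{ek}, $\rho$ is the only probability measure with $\int\gen f\,d\rho=0$ for all smooth $f$.

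\begin{theorem}\label{thm:main}
Consider the separate rule under Assumption \ref{ass}. Let $h\to0$ and $T_h/\log(1/h)\to\infty$, where $T_h=\infty$ is allowed.
\begin{itemize}
\item[a)] The process $(\theta(t/h))_{t\ge0}$ converges weakly, in the Skorokhod topology, to the diffusion with generator $\gen$ started at $Cx_0\bmod\eps$.
\item[b)] For every observable $\chi$ and every sensor $j$,
\[
\Lambda_j^{h,T_h}(\chi)\longrightarrow\int_{\tor^p}\Lambda_{j,\theta}(\chi)\,\rho(d\theta).
\]
\end{itemize}
\end{theorem}
In particular, the limiting law of the values transmitted by a sensor has full support modulo $\eps$. Under CETC, it is a point mass modulo $\eps$ for every $x_0$. The theorem rests on the following estimate, which is proved in Section \ref{sec:over}.

\begin{proposition}\label{prop:key}
Consider the separate rule with $T=\infty$ and small $h>0$. For each smooth $f$ on $\tor^p$, there are $q$ and functions $f^h$ on $\St$ such that
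\begin{equation}\label{eq:close}
|f^h(\xi)-f(\theta(\xi))|\lesssim\sqrt h\,V(\xi),\qquad
\E_\xi\sup_{t\le\ell}\operatorname{dist}(\theta(t),\theta(0))^4\lesssim h^2V(\xi)^q.
\end{equation}
Moreover, $\mathcal D_L^h(\xi):=\big(\E_\xi f^h(\xi(L\ell))-f^h(\xi)\big)/(hL\ell)$ satisfies $|\mathcal D_L^h|\lesssim V^q$ uniformly in the integer $L\ge1$, and
\begin{equation}\label{eq:key}
\lim_{L\to\infty}\limsup_{h\to0}\,\sup_{\xi\in\St}V(\xi)^{-q}\,\big|\mathcal D_L^h(\xi)-\gen f(\theta(\xi))\big|=0.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:bounds}c, a timeout occurs at a given checking time with probability $O(e^{-cT_h})$, which is $o(h^k)$ for every $k$. This holds for the system started at $x_0$ and for the stationary system.

a) Fix $t_0$. With probability tending to one there is no timeout before $t_0/h$, so we may take $T_h=\infty$. For each $L$,
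\begin{equation}\label{eq:mart}
f^h(\xi(iL\ell))-hL\ell\sum_{k<i}\mathcal D_L^h(\xi(kL\ell)),\qquad i=0,1,\dots,
\end{equation}
is a martingale. There are $O(1/h)$ blocks of length $\ell$ before $t_0/h$, and the moments of $V$ are bounded uniformly in time. Summing fourth moments over the blocks, we see from \eqref{eq:close} that two quantities tend to zero in $L^1$: the largest oscillation of $\theta$ within a block, and the largest value of $|f^h-f(\theta)|$ at the end of a block.

Take $L=1$ in \eqref{eq:mart}. It follows that, in expected supremum norm on $[0,t_0]$, the process $f(\theta(\cdot/h))$ is within $o(1)$ of a martingale plus a time integral whose integrand is bounded in $L^2$. As this holds for all smooth $f$ on a compact space, $\theta(\cdot/h)$ is tight \cite[Theorems 3.9.1 and 3.9.4]{ek}. Its limit points are continuous. Next, by \eqref{eq:key} and \eqref{eq:mart},
\[
f(\theta(t/h))-\int_0^t\gen f(\theta(s/h))\,ds
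\]
differs from a martingale by a term whose $L^1$ norm vanishes when $h\to0$ and then $L\to\infty$. So every limit point solves the martingale problem for $\gen$, which proves a).

b) Let $\nu^h$ be the stationary law of $\xi$ at checking times. Run the stationary system alongside a copy without timeouts, with the same initial state and noise. They agree on $[0,L\ell]$, except with probability $o(h^k)$ for every $k$. Stationarity, the Cauchy--Schwarz inequality and Proposition \ref{prop:bounds} give, for fixed $L$,
\[
\int\mathcal D_L^h\,d\nu^h=o(1),\qquad
\Lambda_j^{h,T_h}(\chi)=\int\frac{\E_\xi N_j(\chi;(0,L\ell])}{L\ell}\,\nu^h(d\xi)+o(1),
\]
where $\E_\xi$ refers to the copy. The moments of $\nu^h$ are uniformly bounded. Thus the first relation and \eqref{eq:key} give $\int\gen f(\theta)\,d\nu^h\to0$, so the law of $\theta$ under $\nu^h$ converges to $\rho$. The second relation and \eqref{eq:avg} now give b).
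\end{proof}

\begin{remark}
By part a), the phase is asymptotically constant over horizons $o(1/h)$. A simulation of that length does not reveal the law $\rho$, and reducing $h$ lengthens the transient.
\end{remark}

\subsection{Scalar Plants}
Let $n=1$ and $C=1$, and write $\kappa=-(A+BK)>0$ and $\sigma^2=B_wB_w^\top$. After a transmission of $x$, the error obeys $de=(Ae-\kappa x)dt+B_wdW$. By the scale function formula, CETC without timeouts moves from $x$ to $x+\eps$ with probability
\begin{equation}\label{eq:up}
\frac{I(-x)}{I(x)+I(-x)},\qquad I(x)=\int_0^\eps e^{(2\kappa xv-Av^2)/\sigma^2}dv,
\end{equation}
and otherwise to $x-\eps$. This probability tends to $0$ as $x\to\infty$ and to $1$ as $x\to-\infty$. So we have a positive recurrent birth--death chain on each lattice $\theta+\eps\ints$. Let $\pi_\theta$ be its invariant law, $\bar x(\theta)$ the mean of $\pi_\theta$, and $\bar\tau(\theta)=\int\E\tau(x)\,\pi_\theta(dx)$ its average interevent time.

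\begin{corollary}[to Theorem \ref{thm:main}]\label{cor:scalar}
For $n=1$ and $T_h/\log(1/h)\to\infty$, the limiting phase is a weak solution of
\[
d\Theta=-\frac{\kappa\,\bar x(\Theta)}{4\bar\tau(\Theta)}\,dt+\frac{\sigma}{2\sqrt{\bar\tau(\Theta)}}\,d\widetilde W,
\]
with $\widetilde W$ a scalar Wiener process. Let $Z$ be the probability density on $\tor$ proportional to $\exp\big(-\frac{2\kappa}{\sigma^2}\int_0^\theta\bar x(v)dv\big)$. Then
\[
\pi^{h,T_h}\Rightarrow\pi_*:=\int_\tor\pi_\theta\,Z(\theta)\,d\theta,
\]
and the average interevent time converges to $\tau_*:=\int_\tor\bar\tau Z\,d\theta$. The law $\pi_*$ is absolutely continuous, so it differs from the long-run law of CETC for every $x_0$.
\end{corollary}
\begin{proof}
Apply the renewal-reward theorem to the returns to one lattice point. It gives $\Lambda_\theta(\chi)=\E\chi(x^+,x^+-x)/\bar\tau(\theta)$, with $x\sim\pi_\theta$. The drift just before the transmission is $A(x^+-x)-\kappa x$, and $\E(x^+-x)=0$. Hence $\lambda=1/\bar\tau$ and $b=-\kappa\bar x/\bar\tau$. By symmetry, the continuous periodic function $\bar x$ is odd, so $Z$ is periodic. Since $\bar\tau Z\,\gen f=\frac{\sigma^2}{8}(Zf')'$, the law $\rho$ has density proportional to $\bar\tau Z$. Theorem \ref{thm:main}b gives the rest.
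\end{proof}

For the integrator, everything can be evaluated. Let $D(r)=e^{-r^2}\int_0^re^{v^2}dv$ be Dawson's function.

\begin{theorem}\label{thm:integrator}
In Corollary \ref{cor:scalar}, let $A=0$ and $r=\eps\sqrt\kappa/(2\sigma)$. Then
\[
\pi_*=\frac12\normal\Big(-\frac\eps2,\frac{\sigma^2}{2\kappa}\Big)+\frac12\normal\Big(\frac\eps2,\frac{\sigma^2}{2\kappa}\Big),\qquad\tau_*=\frac4\kappa\,rD(r).
\]
Furthermore:
\begin{itemize}
\item[a)] The CETC value $\bar\tau(\theta)$ differs from $\tau_*$ for all but finitely many $\theta\in\tor$.
\item[b)] As $r\to\infty$, we have $\bar\tau(0)/\tau_*\sim r^2$.
\item[c)] For fixed $\kappa$ and $\sigma$, the function $\eps\mapsto\tau_*$ tends to $2/\kappa$ as $\eps\to\infty$, and attains a strictly larger maximum at a finite threshold.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\varphi$ be the density of $\normal(0,\sigma^2/(2\kappa))$, and put $\varpi(x)=\frac12\varphi(x-\frac\eps2)+\frac12\varphi(x+\frac\eps2)$. For $A=0$, the probability \eqref{eq:up} equals $\varphi(x+\frac\eps2)/(2\varpi(x))$. Detailed balance gives $\pi_\theta(\{x\})=\varpi(x)/\tilde Z(\theta)$, where, with $m$ ranging over $\theta+\frac\eps2+\eps\ints$,
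\[
\tilde Z(\theta)=\sum_m\varphi(m),\qquad
\bar x(\theta)\tilde Z(\theta)=\sum_mm\varphi(m)=-\frac{\sigma^2}{2\kappa}\tilde Z'(\theta).
\]
Since $\tilde Z$ integrates to one, $Z=\tilde Z$. So $\pi_*$ has density $\varpi$.

Optional stopping gives $\E\tau(x)=\frac{\eps}{\kappa x}\tanh\frac{\kappa\eps x}{\sigma^2}$, with $\E\tau(0)=\eps^2/\sigma^2$. As $\varpi(x)=e^{-r^2}\varphi(x)\cosh\frac{\kappa\eps x}{\sigma^2}$, we get
\begin{equation}\label{eq:mix}
\varpi(x)\,\E\tau(x)=\frac{\eps^2}{2\sigma^2}\int_{-1}^1e^{r^2(v^2-1)}\varphi\Big(x-\frac{\eps v}2\Big)dv.
\end{equation}
Integrating over $x$ yields $\tau_*=\frac{\eps^2}{\sigma^2}D(r)/r=\frac4\kappa rD(r)$.

a) The functions $Z$ and $\bar\tau Z/\tau_*$ are the periodizations of two mixtures of the densities $\varphi(x-\eps v/2)$. In the first, $v=\pm1$. In the second, $v$ has a symmetric density, by \eqref{eq:mix}. Their first Fourier coefficients are the same nonzero multiple of $\E\cos(\pi v)$, which equals $-1$ only in the first case. Both functions are real analytic, so they agree at only finitely many points.

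b) and c) We use the standard expansion $rD(r)=\frac12+\frac1{4r^2}+O(r^{-4})$ as $r\to\infty$. Together with $rD(r)\to0$ as $r\to0$, it proves c). Next, $\pi_0(\{0\})=\varphi(\frac\eps2)/Z(0)\to\frac12$ as $r\to\infty$. Also $\E\tau(0)=4r^2/\kappa$, while $\E\tau(x)\le1/\kappa$ for $|x|\ge\eps$. Thus $\kappa\bar\tau(0)\sim2r^2$, which proves b).
\end{proof}

\textit{Example:} For $\kappa=\sigma=1$ and $\eps=6$, the formulas give an average interevent time of about $18.5$ for CETC started at the origin, and about $2.14$ for PETC as $h\to0$. The largest value of $\tau_*$ over all thresholds is about $2.57$, attained near $\eps=3$.

The last result of this section shows that the scale $\log(1/h)$ in Theorem \ref{thm:main} cannot be replaced by one of smaller order.

\begin{proposition}\label{prop:timeout}
Let $n=1$ and $A=0$. If $T_h\to\infty$ and $T_h/\log(1/h)\to0$, then $\pi^{h,T_h}\Rightarrow\pi_{\eps/2}$.
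\end{proposition}
\begin{proof}See Appendix.\end{proof}

\section{Accumulated Overshoots}\label{sec:over}
It remains to prove Proposition \ref{prop:key}.

\subsection{Correctors for the Gaussian Random Walk}
Consider a random walk with $\normal(0,1)$ steps, started at $z$. Let $U(z)$ be its first strictly positive position, so that $U(z)=z$ for $z>0$. For a function $g$, put $\bar g(z)=\E g(z+X)$, with $X\sim\normal(0,1)$. The constants in the next statement are classical \cite{siegmund,changperes}. The value $\beta\approx0.5826$ will not be needed.

\begin{proposition}\label{prop:walk}
There are $\beta,\gamma>0$ such that the functions
\[
g_1(z)=\E U(z)-\beta,\qquad g_2(z)=\E(U(z)-\beta)^2-\tfrac14,\qquad g_3(z)=(z-\beta)g_1(z)-g_2(z)
\]
are $O(e^{\gamma z})$ on $\real$. They satisfy
\begin{align}
&g_1=z-\beta,&&g_2=(z-\beta)^2-\tfrac14,&&g_3=\tfrac14&&\text{for }z>0,\label{eq:out}\\
&\bar g_1=g_1,&&\bar g_2=g_2,&&\bar g_3=g_3+\bar g_1'&&\text{for }z\le0.\label{eq:in}
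\end{align}
\end{proposition}
\begin{proof}
The ladder height $U_0=U(0)$ has a density and Gaussian tails. For $k=1,2$, the function $t\mapsto\E U(-t)^k$ solves the renewal equation for $U_0$, with the exponentially decaying forcing term $\E(U_0-t)_+^k$. Under these conditions the key renewal theorem holds with an exponential rate \cite[Theorem VII.2.10]{asmussen}. The limit is $\E U_\infty^k$, where $U_\infty$ has density $\pr(U_0>x)/\E U_0$ on $(0,\infty)$. Put $\beta=\E U_\infty$. The Wiener--Hopf factorization reads $|1-\E e^{itU_0}|^2=1-e^{-t^2/2}$, so
\[
|\E e^{itU_\infty}|^2=\frac{1-e^{-t^2/2}}{t^2(\E U_0)^2}=1-\frac{t^2}4+O(t^4).
\]
Hence $U_\infty$ has variance $\frac14$, and the bounds follow. Equation \eqref{eq:out} holds by definition. The first two identities in \eqref{eq:in} follow by conditioning on the first step. They imply $\bar g_3(z)-g_3(z)=\E[Xg_1(z+X)]=\bar g_1'(z)$ for $z\le0$.
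\end{proof}

\subsection{The Perturbed Test Function}
For $\xi\in\real^n\times\real^p$ and a sign $s=\pm1$, define
\[
\delta_j=\sigma_j\sqrt h,\qquad\alpha_j=\frac{\eps}{\eps+\beta\delta_j},\qquad\eta_j=\alpha_j\delta_j,\qquad
z_j^s=\frac{se_j-\eps}{\delta_j},\qquad u_j=\frac{h\mu_j(\xi)}{\delta_j}.
\]
Sensor $j$ transmits when $z_j^s>0$ for one of the signs. We then call $z_j^s$ its \emph{overshoot}. Define the \emph{corrected phase} by $\vartheta_j=\alpha_j\hat y_j\bmod\eps$. On $\St$, it is within $O(\sqrt hV)$ of $\theta_j$. A transmission changes $\hat y_j$ by $s(\eps+\delta_jz_j^s)$, so it changes $\vartheta_j$, modulo $\eps$, by
\[
\Delta_j=s\eta_j(z_j^s-\beta).
\]
The mean overshoot has thus been removed. Now put
\begin{gather*}
a_j=\eta_j\sum_{s=\pm1}\big(sg_1(z_j^s)-u_jg_3(z_j^s)\big),\qquad d_j=\frac{\eta_j^2}2\sum_{s=\pm1}g_2(z_j^s),\qquad w_j=\sum_{s=\pm1}e^{\gamma z_j^s},\\
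f^h=f(\vartheta)+\sum_{j=1}^p\big(a_j\,\partial_jf(\vartheta)+d_j\,\partial_j^2f(\vartheta)\big).
\end{gather*}

\begin{proof}[Proof of Proposition \ref{prop:key}]
On $\St$ all $z_j^s$ are non-positive, which gives the first bound in \eqref{eq:close}. Let $\xi_k^-$ and $\xi_k$ be the states just before and after the transmissions at time $kh$. Write $\E_k$ for expectation given the history up to $kh$. We work on $[0,L\ell]$. Below, $V=V(\xi_0)$, $V^*=\sup_{t\le L\ell}V(t)$, and $q$ may increase from line to line.

Call the step from $\xi_k$ to $\xi_{k+1}^-$ \emph{good} if $V(\xi_k)\le h^{-1/8}$. Each sum considered in Steps 1--3 is bounded by a fixed power of $V^*/h$, up to a constant. Also, $\pr(V^*>h^{-1/8})\lesssim h^{m/8}V^m$ for every $m$. Hence the steps that are not good contribute $O(h^2V^q)$ to the expectations of these sums, and we omit them there. In a good step, the conditional increment of $z_j^s$ is Gaussian, with
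\begin{equation}\label{eq:step}
\text{mean }su_j+O(h),\qquad\text{variance }1+O(h),\qquad\text{where }u_j=O(h^{3/8}).
\end{equation}
The increment of $u_j$ has conditional $L^2$ norm $O(h)$.

\emph{Step 1: overshoots.} A Gaussian variable with mean at most $1$ and variance in $[\frac12,2]$, conditioned to be positive, has uniformly bounded moments. Apply this to $z_j^s(\xi_{k+1}^-)$ and sum over $k$. The expected sum of the $m$-th powers of all overshoots is then at most a constant times the expected number of transmissions. Let $Y$ be the sum of $V^*$, the number of transmissions and the largest overshoot. By Proposition \ref{prop:bounds}b, for every $m$ there is $q$ with
\begin{equation}\label{eq:Y}
\E Y^m\lesssim V^q.
\end{equation}
Both $\theta$ and $\vartheta$ stay within $O(\sqrt hY^2)$ of $\theta(\xi_0)$. This gives the second bound in \eqref{eq:close}.

\emph{Step 2: checks near the threshold.} Let $\psi(z)=e^{\gamma z}$ for $z\le0$, and $\psi(z)=1+\gamma z$ for $z>0$. By convexity, for $z\le0$ and all $x$,
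\[
\psi(z+x)-\psi(z)\ge e^{\gamma z}\big(\gamma x+(e^{\gamma x}-1-\gamma x)\mathbf 1_{x<0}\big).
\]
By \eqref{eq:step}, for small $h$, the function $\sum_s\psi(z_j^s)$ therefore gains at least $cw_j(\xi_k)$ in conditional mean during a good step, with $c>0$. It lies in $[0,2]$ on $\St$. It loses $O(Y)$ when sensor $j$ transmits, and is unchanged by other transmissions. Thus
\begin{equation}\label{eq:occ}
\E\sum_{kh<L\ell}w_j(\xi_k)\lesssim\E Y^2\lesssim V^q.
\end{equation}

\emph{Step 3: between checks.} Since $g_i=O(e^{\gamma z})$, each derivative of $(z,v)\mapsto\E g_i(z+\sqrt vX)$ is $O(e^{\gamma z})$ for $v\in[\frac12,2]$. Write $z,u$ for the values of $z_j^s,u_j$ at $\xi_k$, and $z',u'$ for their values at $\xi_{k+1}^-$. In a good step, Taylor's formula, \eqref{eq:in} and \eqref{eq:step} give
\begin{align*}
\E_kg_1(z')-g_1(z)&=su\,\bar g_1'(z)+O(h^{3/4}e^{\gamma z}),\\
\E_k[u'g_3(z')]-ug_3(z)&=u\,\bar g_1'(z)+O(h^{3/4}e^{\gamma z}),\\
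\E_kg_2(z')-g_2(z)&=O(h^{3/8}e^{\gamma z}).
\end{align*}
In the second line, $\E_k[(u'-u)g_3(z')]$ was bounded by the Cauchy--Schwarz inequality. The terms with $\bar g_1'$ cancel in $a_j$, and $\vartheta$ is constant between checks. Therefore
\[
\E_kf^h(\xi_{k+1}^-)-f^h(\xi_k)=O\Big(h^{5/4}\sum_jw_j(\xi_k)\Big).
\]
By \eqref{eq:occ}, the expected sum of these increments is $O(h^{5/4}V^q)$.

\emph{Step 4: transmissions.} Suppose that a set $J\neq\emptyset$ of sensors transmits at time $kh$. Put
\[
\omega_k=\sum_{j\in J}\sum_{l\ne j}\min\{1,w_l(\xi_k^-)\}.
\]
Then $\omega_k\le p^2$, and $\omega_k\ge1$ if $|J|\ge2$. Let $j\in J$. Up to errors $O(Ye^{-c/\sqrt h})$, both $a_j$ and $d_j$ vanish at $\xi_k$, while \eqref{eq:out} gives
\[
a_j(\xi_k^-)=\Delta_j-\tfrac14\eta_ju_j(\xi_k^-),\qquad d_j(\xi_k^-)=\tfrac12\Delta_j^2-\tfrac18\eta_j^2.
\]
Since $\Delta_j=O(\sqrt hY)$, the jump of $f(\vartheta)$ is
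\[
\sum_{j\in J}\big(\Delta_j\partial_jf+\tfrac12\Delta_j^2\partial_j^2f\big)+O(hY^2\omega_k+h^{3/2}Y^3).
\]
Here the derivatives are taken at $\vartheta(\xi_k^-)$, and the mixed ones are in the error. For $l\notin J$, the variables $z_l^s$ do not jump, while $u_l$ and $\vartheta$ jump by $O(\sqrt hY)$. So the terms of $f^h$ with index $l$ jump by $O(hY^2w_l)=O(hY^2\omega_k)$. On adding up, the terms containing $\Delta_j$ cancel. Moreover, $\eta_ju_j=\alpha_jh\mu_j$, $\eta_j^2=\alpha_j^2h\sigma_j^2$ and $\alpha_j=1+O(\sqrt h)$. Replacing $\vartheta(\xi_k^-)$ by $\theta_0=\theta(\xi_0)$, we obtain
\begin{equation}\label{eq:jump}
f^h(\xi_k)-f^h(\xi_k^-)=h\sum_{j\in J}\chi_j(\xi_k^-)+O\big(hY^3(\sqrt h+\omega_k)\big),
\end{equation}
where $\chi_j=\frac14\partial_jf(\theta_0)\,\mu_j+\frac18\sigma_j^2\,\partial_j^2f(\theta_0)$.

\emph{Step 5: summation.} For $L=1$, Step 3, \eqref{eq:Y} and \eqref{eq:jump} give $|\mathcal D_1^h|\lesssim V^q$. The Markov property and Proposition \ref{prop:bounds}a extend this to $\mathcal D_L^h$, uniformly in $L$. After increasing $q$ by one, it thus suffices to prove \eqref{eq:key} with $\xi$ restricted to a compact set.

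Sum \eqref{eq:jump} over the transmissions, using the estimate with $L=1$ for those in $(0,\ell]$. Let $\omega^*$ be the largest $\omega_k$ over the transmissions in $(\ell,L\ell]$. On a compact set,
\[
\Big|\mathcal D_L^h(\xi)-\sum_j\frac{\E_\xi N_j(\chi_j;(0,L\ell])}{L\ell}\Big|\le\frac{c_1}L+c_L\big(h^{1/4}+\E_\xi[Y^4\omega^*]\big),
\]
where $c_1$ does not depend on $L$. Along any sequence $h_m\to0$, $\xi_m\to\xi$, Proposition \ref{prop:finite}b gives $\omega^*\to0$ a.s. Indeed, when one sensor of the limit transmits at a positive time, the errors of the others are strictly below $\eps$. By \eqref{eq:Y}, $\E_\xi[Y^4\omega^*]\to0$ uniformly on compact sets. Finally, apply \eqref{eq:avg} to the observables $1$ and $\mu_j$, and note that $\sum_j\Lambda_{j,\theta_0}(\chi_j)=\gen f(\theta_0)$.
\end{proof}

\section{Conclusion and Future Work}
Under Assumption \ref{ass}, fast checking recovers the long-run sampling behaviour of CETC for the joint rule, provided that the dimension is at least two or the timeout is finite. With scalar sensors and timeouts much longer than $\log(1/h)$, it produces instead a specific mixture of CETC behaviours, selected by the diffusion \eqref{eq:gen}. For the integrator, this can raise the sampling rate by an arbitrarily large factor. We have not treated: a) timeouts of order exactly $\log(1/h)$, or more slowly diverging timeouts for scalar sensors beyond the integrator, b) degenerate noise with $(A,B_w)$ controllable, and c) rates of convergence in $h$.

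\section*{Appendix}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:bounds}}]
Let $h>0$ and $\Gamma_h=\int_0^he^{As}ds$. At checking times,
\[
\zeta_{k+1}=M_h\zeta_k-\Gamma_hBKe_k+v_k,\qquad M_h=I_n+\Gamma_hF=I_n+hF+O(h^2).
\]
Here $|e_k|_\infty\le\eps$, and the $v_k$ are independent centred Gaussians with covariance $hB_wB_w^\top+O(h^2)$. For small $h$, we have $\|M_h\|\le1-ch$ in a Lyapunov norm for $F$. So, for $t=kh$,
\begin{equation}\label{eq:rep}
\zeta(t)=M_h^k\zeta(0)+G_t+O(1),
\end{equation}
where the last term is bounded deterministically. The vector $G_t$ is centred Gaussian, and its covariance is uniformly bounded above, and also below for $t=\ell$. For $h=0$, the same holds with $e^{Ft}$ in place of $M_h^k$. (Transmissions cannot accumulate, because $e$ is bounded and so $\zeta$ extends continuously to any finite time.) This proves a) at checking times, and one further partial step proves it at all times.

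By a) and \eqref{eq:sys}, $\E|\zeta(t)-\zeta(s)|^q\lesssim V(0)^q|t-s|^{q/2}$ on $[0,L]$. Kolmogorov's criterion, with large $q$, gives the bound on $H$. Two consecutive transmissions of a sensor are at least $\min\{1,cH^{-3}\}$ apart. This proves b).

If the sensor watching $y_j$ is silent during $(0,\ell]$, then $|y_j(\ell)-y_j(0)|\le2\eps$. By \eqref{eq:rep}, this confines $(CG_\ell)_j$ to a deterministic interval of bounded length. The probability of that is at most $1-c$, for every initial state. The Markov property gives c).

For d), the Lyapunov norm of $\zeta$ satisfies a geometric drift condition. Given a bounded set of states, there is a distant ball of values of $\zeta_1$ on which all sensors transmit, since $C$ has full row rank. On this ball, the density of $\zeta_1$ is bounded below uniformly over the set, and the new state is $(\zeta_1,0)$ with all clocks reset. Thus every bounded set is small. Together with the drift condition, this implies positive Harris recurrence \cite{meyn}. The moment bound follows from a).
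\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:finite}}]
In CETC, the drift of $\zeta$ is a non-anticipating functional of its path, with linear growth. Hence, on bounded time intervals, the law of $\zeta$ is equivalent to that of $\zeta(0)+B_wW$ \cite[Corollary 3.5.16]{ks}. So $y$ has the following a.s.\ properties of a non-degenerate Brownian motion.
\begin{itemize}
\item[(i)] At each transmission time $t$, the quotient $(y_j(t+v)-y_j(t))/v$ is unbounded above and below as $v\downarrow0$.
\item[(ii)] At positive times, no pair $(y_j,y_l)$ with $j\ne l$ visits a given countable set.
\item[(iii)] At a given time $t>0$, no $y_j(t)$ belongs to a given countable set.
\end{itemize}
Properties (ii) and (iii), applied to the lattices of levels, give the last sentence of b).

Until one of them transmits, the $m$-th system and the limit solve the same linear equation, with converging initial states and inputs. So the $m$-th system does not transmit more than $o(1)$ earlier than the limit. When the limit reaches the threshold, (i) shows that the path crosses it at once, even after a bounded change of drift. It is then strictly outside on open time intervals arbitrarily close by, and each of these contains a checking time for large $m$. So the $m$-th system transmits at most $o(1)$ later. Taking the minimum with $T_m$ proves a).

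For b), repeat this argument along the finitely many transmissions of the limit in a bounded interval, starting with any at time $0$. At each of them, the sensors that do not transmit are strictly inside their thresholds. A timing error $o(1)$ changes $\zeta$ and the new held values by $o(1)$, so the induction continues.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:frozen}}]
Let $P$ be the time-one transition kernel of CETC on $\St$, and put $\Psi(\xi)=\E_\xi N_j(\chi;(1,2])$. By Propositions \ref{prop:bounds} and \ref{prop:finite}b, $P$ is Feller and $\Psi$ is continuous with polynomial growth. The closed sets $\St_\theta=\{\xi:\theta(\xi)=\theta\}$ are invariant.

We first show that $P$ is irreducible on $\St_\theta$. Fix a lattice point $m\in\theta+\eps\ints^p$, and let $O=\{\zeta:|C\zeta-m|_\infty<\eps\}$. Suppose that $\zeta$ stays in $O$ during $[\frac12,1]$, and that each $y_j$ crosses $m_j$ in that interval. Then $\hat y(1)=m$, whatever happened earlier. This event has positive probability for every Brownian bridge ending in $O$. By the equivalence of laws used above, for every $\xi\in\St_\theta$, the measure $P(\xi,\cdot)$ charges $\{\zeta\in O',\ \hat y=m\}$ whenever $O'\subseteq O$ has positive volume. So $P$ has at most one invariant law on $\St_\theta$ \cite{meyn}.

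Now let $\xi_k\to\xi$ and $L_k\to\infty$. By Proposition \ref{prop:bounds}a, the measures $(L_k-1)^{-1}\sum_{i=0}^{L_k-2}P^i(\xi_k,\cdot)$ have bounded moments. Their limit points are $P$-invariant and are supported on $\St_{\theta(\xi)}$. Thus each $\St_\theta$ carries exactly one invariant law $\nu_\theta$, and, for CETC,
\begin{equation}\label{eq:ces}
\frac{\E_{\xi_k}N_j(\chi;(1,L_k])}{L_k}=\frac1{L_k}\sum_{i=0}^{L_k-2}P^i\Psi(\xi_k)\longrightarrow\int\Psi\,d\nu_{\theta(\xi)}.
\end{equation}
This proves that $\Lambda_{j,\theta}(\chi)$ exists and equals $\int\Psi\,d\nu_\theta$. The laws $\nu_\theta$ have uniformly bounded moments, so the same compactness argument proves continuity in $\theta$. Positivity for $\chi=1$ follows from Proposition \ref{prop:bounds}c.

By Proposition \ref{prop:bounds}, the quotient in \eqref{eq:avg} is $O(V^{q-1})$ for a suitable $q$, uniformly in $L$. So it suffices to prove \eqref{eq:avg} on compact sets. Suppose that it fails on one. Then there are $c>0$ and $L_k\to\infty$ such that, for each $k$, the difference in \eqref{eq:avg} exceeds $c$ along a sequence with $h\to0$ and initial states converging to some $\xi_k$. The interval $(0,\ell]$ contributes $O(1/L_k)$ to the quotient. On $(\ell,L_k\ell]$ we pass to the limit $h\to0$, by Proposition \ref{prop:finite}b and uniform integrability. Along a convergent subsequence of $(\xi_k)$, this contradicts \eqref{eq:ces}.
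\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:timeout}}]
Write $T=T_h$ and $k_0=\kappa^2/(2\sigma^2)$, and fix $0<\eta<\eps/4$. Constants may depend on $\eta$. After a transmission of $x$, let $\mathcal T$ be the event that $|e|\le\eps$ at all checks up to and including time $T$. Put $p_T=\pr_0(\mathcal T)$. This is at least the probability that $B_wW$ stays in $[-\eps,\eps]$ up to time $T$, so $p_T\gtrsim e^{-cT}=h^{o(1)}$.

For $x=0$, condition on $|e|\le\eps$ at all checks up to time $T-\ell$. The law of $e(T-\ell)$ is then symmetric and log-concave, since Gaussian convolution and symmetric truncation preserve these properties. It thus gives mass at least $\frac12$ to $[-\frac\eps2,\frac\eps2]$. Considering the remaining time $\ell$, we get $\pr_0(\mathcal T,\,e(T-)\in J)\gtrsim p_T$, for every interval $J\subseteq[-\frac{3\eps}4,\frac{3\eps}4]$ of length $\eta$.

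On $\mathcal T$, the density of $\pr_x$ with respect to $\pr_0$ is $\exp(-\kappa xe(T-)/\sigma^2-k_0x^2T)$, and $|e(T-)|\le\eps$. Hence, for large $T$,
\begin{align*}
\pr_x(\mathcal T,\,e(T-)\in J)&\gtrsim p_T\,e^{-k_0(\eps/2-2\eta)^2T}&&\text{if }|x|\le\tfrac\eps2-2\eta,\\
\pr_x(\mathcal T)&\lesssim p_T\,e^{-k_0(\eps/2-\eta)^2T}&&\text{if }|x|\ge\tfrac\eps2-\eta.
\end{align*}
Choose an $\eps$-periodic Lipschitz function $f$ with values in $[0,1]$, equal to $1$ within distance $\eta/2$ of $\frac\eps2+\eps\ints$, and to $0$ beyond distance $\eta$. For each $x$ there is an interval $J$ as above with $f=1$ on $x+J$. Off $\mathcal T$, we have $|f(x^+)-f(x)|\lesssim|x^+-x|-\eps$, which is at most the displacement during the last checking period. For $x\sim\pi^{h,T}$, the mean of that displacement is $O(h^{1/3})$, by Proposition \ref{prop:bounds}. The identity $\E[f(x^+)-f(x)]=0$ therefore gives
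\[
\pi^{h,T}\big(|x|\le\tfrac\eps2-2\eta\big)\,p_T\,e^{-k_0(\eps/2-2\eta)^2T}\lesssim p_T\,e^{-k_0(\eps/2-\eta)^2T}+h^{1/3}.
\]
Since $T\to\infty$ and $T=o(\log(1/h))$, the probability on the left tends to zero. As $\eta$ is arbitrary, no limit point of $\pi^{h,T}$ charges $(-\frac\eps2,\frac\eps2)$. By Theorem \ref{thm:regular}, these laws are tight, and each limit point is invariant for CETC without timeouts. It is thus a mixture of the $\pi_\theta$. Every $\pi_\theta$ with $\theta\ne\eps/2$ charges $(-\frac\eps2,\frac\eps2)$, so the limit is $\pi_{\eps/2}$.
\end{proof}

\end{document}
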